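# Conditional Normality of ML-Augmented Linear Regression without Convergence or Non-Collinearity Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ludwig, Mullainathan and Spiess (2019) derive normal limits for a linear regression with a cross-fitted machine-learning regressor, assuming that the fit converges to a non-collinear limit. We replace both assumptions by an observable event: $L$ refits on random splits nearly all agree. We assume iid data, a fixed number $K$ of folds, slightly more than four moments after standardizing the fit, and a non-degenerate score variance. For every learner satisfying these conditions, the usual studentized coefficients are normal on this event up to an error of $(1+o(1))\sqrt{(K-1)/(4\pi\log L)}$. The rate and the constant are optimal among checks that use $L$ data-independent splits of the same size and accept fixed non-collinear regressors. Under the original assumptions the event has probability tending to one if $L$ grows slowly enough. When it fails, baseline or sequential inference remains asymptotically exact.

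---

Consider the regression of an outcome $y$ on pre-specified covariates $x=(z^0,z^*)$ and one further regressor, learned from features $z$ by $K$-fold cross-fitting. Write $\hat f_S$ for the function trained without the observations in $S$, and $v_S=(x,\hat f_S(z))$. With folds $I_1,\dots,I_K$, an observation in $I_k$ has regressors $v_{I_k}$. Let $\hat\delta=(\hat\alpha,\hat\beta,\hat\gamma)$ be the pooled OLS coefficient, $\hat H$ the sample second-moment matrix of the regressors, and $\hat\Sigma$ the Eicker–Huber–White variance estimate for $\sqrt n\,\hat\delta$.

The symbol $P$ denotes expectation over a new observation with all fitted functions held fixed, and $\|\cdot\|_q$ is the $L^q(P)$ norm. Let $\bar\delta$ be the least-norm minimizer of $\sum_kP(y-v_{I_k}^\top\delta)^2$. For a nonrandom matrix $A$ of full row rank, we study

$$T=\operatorname{chol}(A\hat\Sigma A^\top)^{-1}\sqrt n\,A(\hat\delta-\bar\delta).$$

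Here $\operatorname{chol}$ is the lower-triangular Cholesky factor, and $T=0$ if a required inverse does not exist. Thus $T$ is the usual $t$-statistic when $A$ has one row, and $|T|^2$ is the usual Wald statistic. Remark 1 identifies $\bar\delta$ in the cases of interest.

Ludwig, Mullainathan and Spiess (2019, Online Appendix, Proposition 3), henceforth LMS, establish asymptotic normality when $\hat f$ converges in mean square to a function $f$ that is not collinear with $x$. They suggest that generalized inverses could remove the second condition. That condition fails in a leading case: if $z$ adds nothing to a correct linear model, a consistent learner has a collinear limit.

Later work either restricts the learner or changes the inference. Fava (2025) proves normality around data-dependent targets such as $\bar\delta$ for convergent learners. Bayle et al. (2020) assume stability, and Fava (2026) assumes locality and a weaker form of stability while correcting the variance. Sequential validation (Luedtke and van der Laan, 2016; Wager, 2024) allows any learner, but trains on less data. Du et al. (2026) cover all learners by widening cross-validation intervals by a factor of order $\sqrt K$. They also point out that agreement among a fixed number of fits can be mere luck. Moreover, black-box tests have little power to certify stability at the available sample size (Kim and Barber, 2023).

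We keep the estimator, standard errors and critical values of LMS, and show that a suitably randomized check of agreement justifies them without any certificate of stability (Proposition 4). Proposition 5 gives the matching lower bound. The device of comparing agreement across subsamples with a noisy threshold comes from differential privacy (Dwork and Lei, 2009; Thakurta and Smith, 2013). Diagnostics that cause no pre-test bias under a valid specification are studied by Cavaliere, Fanelli and Georgiev (2025).

**Assumption 1 (Sampling).** The observations $X_i=(y_i,x_i,z_i)$, $i\le n$, are iid from $P$, which may change with $n$. The number $K\ge2$ is fixed and divides $n$. A further $\lceil\sqrt n\rceil$ independent draws of $(x,z)$ are set aside as a reference sample.

**Assumption 2 (Fitting).** Let $\mathcal S$ consist of all subsets of $\{1,\dots,n\}$ of size $s=n/K$. For $S\in\mathcal S$, the fit $\hat f_S\in L^2(P)$ is a measurable function of $(X_i)_{i\notin S}$ and of seeds independent of all data. The folds are an independent, uniformly random partition into members of $\mathcal S$.

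Decompose $\hat f_S=a_S^\top x+c_Sg_S$, where $c_S\ge0$ is the $L^2(P)$ distance from $\hat f_S$ to the span of $x$. When $c_S>0$, this means $P[xg_S]=0$ and $\|g_S\|_2=1$. In that case put $w_S=(x,g_S)$, and let $\delta_S$ and $\varepsilon_S$ be the coefficient and residual in the population regression of $y$ on $v_S$.

**Assumption 3 (Moments).** For some $q>4$ and $C_0<\infty$, we have $\|y\|_q,\|x\|_q\le C_0$ and $P[xx^\top]\succeq I/C_0$. Almost surely on $\{c_S>0\}$,

$$\|g_S\|_q\le C_0,\qquad P[\varepsilon_S^2w_Sw_S^\top]\succeq I/C_0 .$$

This asks for somewhat more than the fourth moments in LMS. On the other hand, the fits need not converge, and $c_S$ may be zero or tend to zero at any rate. Without loss of generality $q\le6$, and we set $\nu=q/2$.

**Definition (Agreement check).** Choose an integer $L$ with $2\le L\le\sqrt n$, and put $\Lambda=\sqrt{\log L}$ and $\tau=\sqrt\Lambda/4$.

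1. Draw $V_0,\dots,V_L$ independently and uniformly from $[0,1]$. Let $\hat c_S$ be the root mean square residual from regressing $\hat f_S$ on $x$ in the reference sample. Using the first $L$ reference points $z_1^R,\dots,z_L^R$, give each fit the *label*
$$\lambda_S=\Big(\bar c_S,\ \big(\lfloor L\hat f_S(z_j^R)/\bar c_S+V_j\rfloor\big)_{j\le L}\Big),\qquad \bar c_S=\exp\lfloor\log\hat c_S+V_0\rfloor .$$
If $\hat c_S=0$, set $\lambda_S=S$, a label that no other set has.
2. Draw $S_1,\dots,S_L$ independently and uniformly from $\mathcal S$. Let $\hat p$ be the fraction of them whose label differs from $\lambda_{I_1}$.
3. Draw $U$ independently and uniformly from $[\tau,\Lambda-\tau]$. The check passes on the event $\mathcal A=\{\hat p\le e^{-U^2}\}$.

Below, constants $C,c>0$ depend only on $K,\dim x,q,C_0$, and $L$ is taken sufficiently large. In the upper bounds, $o(1)$ refers to $L\to\infty$, uniformly over $n\ge L^2$, the distribution, the learner and the contrast. We write $N$ for a standard normal variable, with density $\phi$ and distribution function $\Phi$.

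A random quantity $Z$ is *negligible* if $\mathbb E\min(|Z|,1)=O(\Lambda^{-a})$ for every $a$, with the same uniformity. Multiplying by a variable bounded in $L^1$ preserves negligibility. If a negligible $Z$ is bounded in $L^{1+c}$, then Hölder's inequality gives $\mathbb E|Z|=O(\Lambda^{-a})$ for every $a$.

We use two standard bounds for iid centered variables $Z_i$. The von Bahr–Esseen inequality states that $\mathbb E|\sum_{i\le s}Z_i|^r\le2s\,\mathbb E|Z_1|^r$ for $1\le r\le2$. The Marcinkiewicz–Zygmund inequality gives $\mathbb E|\sum_{i\le s}Z_i|^r\le C_rs^{r/2}\,\mathbb E|Z_1|^r$ for $r\ge2$.

Our first step reduces the regression to sums of held-out scores. Fix a unit vector $e$. When $c_S>0$, let

$$\iota_S=P[v_Sv_S^\top]^{-1}v_S\varepsilon_S,\qquad \psi_S=e^\top\operatorname{chol}\big(AP[\iota_S\iota_S^\top]A^\top\big)^{-1}A\iota_S ,$$

so that $P\psi_S=0$ and $P\psi_S^2=1$. When $c_S=0$, let $\psi_S=0$. Put $W_S=s^{-1/2}\sum_{i\in S}\psi_S(X_i)$.

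**Proposition 1 (Component linearization).** Under Assumptions 1–3, $\|\psi_S\|_\nu\le C$, and the following quantities are negligible:

a. $1\{\lambda_S=\lambda_{S'}\}\,\|\psi_S-\psi_{S'}\|_2$, uniformly over distinct $S,S'\in\mathcal S$;

b. $1\{\lambda_{I_1}=\dots=\lambda_{I_K}\}\,\big(e^\top T-K^{-1/2}\sum_kW_{I_k}\big)$.

*Proof.* We begin by showing that equal labels force the fits to be close relative to $c_S$. If $c_S=0$, then $\hat c_S=0$ almost surely and $S$ matches no other set. We may therefore condition on two fits with $c_S,c_{S'}>0$.

The vector $w=(x,g_S,g_{S'})$ has bounded fourth moments. By Chebyshev's inequality, outside an event of probability $CL^{-1/2}$, its empirical second-moment matrices over the whole reference sample and over the first $L$ reference points are both within $L^{-1/4}$ of $P[ww^\top]$. Then $\hat c_S/c_S$ and $\hat c_{S'}/c_{S'}$ are $1+o(1)$.

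Write $(\hat f_{S'}-\hat f_S)/c_S=b^\top w$. Equal labels imply $c_{S'}\le Cc_S$, which bounds the last two entries of $b$. They also imply $|b^\top w|\le C/L$ at the first $L$ reference points. Since the empirical second-moment matrix of $x$ is bounded below, the other entries of $b$ are bounded too. Hence $\|b^\top w\|_2^2\le CL^{-1/4}$, and so

$$\|\hat f_{S'}-\hat f_S\|_2/c_S\quad\text{is negligible on }\{\lambda_S=\lambda_{S'}\}.\tag{1}$$

Next we remove near-collinearity by a change of coordinates. Fix an anchor $S$ with $c_S>0$, and replace every fit $\hat f_{S'}$ by $(\hat f_{S'}-a_S^\top x)/c_S$. All regressor vectors are multiplied by one invertible matrix $B$, and the contrast matrix becomes $AB^\top$. Factor $AB^\top=\Gamma Q$, where $\Gamma$ is lower triangular with positive diagonal and $Q$ has orthonormal rows. Because $\operatorname{chol}(\Gamma M\Gamma^\top)=\Gamma\operatorname{chol}(M)$, using $Q$ with the new regressors leaves $T$ and every $\psi_{S'}$ unchanged.

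In these coordinates $v_S=w_S$. By Assumption 3, the eigenvalues of $P[\iota_S\iota_S^\top]$ lie in $[c,C]$, and $\|\psi_S\|_\nu\le C$. The map $M\mapsto\operatorname{chol}(QMQ^\top)^{-1}$ is uniformly Lipschitz near such matrices.

On $\{\lambda_S=\lambda_{S'}\}$, (1) shows that $v_{S'}=B_{S'}w_{S'}$ with $B_{S'}-I$ and $\|g_{S'}-g_S\|_2$ negligible. Interpolation between $L^2$ and $L^q$ makes $\|g_{S'}-g_S\|_4$ negligible. The same then holds for $\delta_{S'}-\delta_S$, $\|\varepsilon_{S'}-\varepsilon_S\|_4$ and $\|\iota_{S'}-\iota_S\|_2$. This proves part a.

For part b, use the anchor $I_1$ and work on the stated event. Abbreviate the subscript $I_k$ to $k$, write $P_k$ for the average over $I_k$, and put $H_k=P[v_kv_k^\top]$. The normal equations for $\bar\delta$ are $\sum_kH_k(\delta_k-\bar\delta)=0$. It follows that each $\delta_k-\bar\delta$ is negligible, and that

$$\hat H(\hat\delta-\bar\delta)=\frac1K\sum_k\Big\{P_k[v_k\varepsilon_k]+(P_k-P)[v_kv_k^\top]\,(\delta_k-\bar\delta)\Big\}.$$

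The matrix $B_k$ may depend on all observations, but the functions $w_k$ and $\varepsilon_k$ do not depend on those in $I_k$. Conditioning on the fit for fold $k$ therefore shows that, on $\{c_k>0\}$:

- $\sqrt nP_k[w_k\varepsilon_k]$ and $\sqrt n(P_k-P)[w_kw_k^\top]$ have bounded second moments;
- $P_k[|w_k|^4+\varepsilon_k^4]$ has bounded mean;
- $(P_k-P)[\varepsilon_k^2w_kw_k^\top]$ is negligible, by the von Bahr–Esseen inequality with $r=q/4$.

After multiplying by $B_k$, we find that $\hat H-H_k$ and $\sqrt n(\hat\delta-\bar\delta)-K^{-1}\sum_k\sqrt nP_k\iota_k$ are negligible. The sample residual in fold $k$ is $\varepsilon_k+v_k^\top(\delta_k-\hat\delta)$, so $\hat\Sigma-P[\iota_k\iota_k^\top]$ is negligible as well. Studentizing gives part b. ∎

The second step shows that a smoothed version of the check reacts very little to the data. Write $\langle\cdot\rangle$ for the average over all $S\in\mathcal S$, with data, seeds and labels held fixed. Let $p$ be one minus the share of the most frequent label in $\mathcal S$. Define $p^{(i)}$ in the same way within $\{S:i\in S\}$. None of these sets trains on $X_i$, so $p^{(i)}$ does not depend on $X_i$.

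Call $F$ a *ramp* if it is nondecreasing and twice continuously differentiable, equals $0$ on $[0,\tau/2]$ and $1$ on $[\Lambda,\infty]$, and satisfies $|F'|+|F''|\le C$. For a ramp $F$, put

$$\sigma=\sup F',\qquad \chi(t)=F\big(\sqrt{\log(1/t)}\big),\qquad\Psi=\chi(p),\qquad\Psi^{(i)}=\chi(p^{(i)}).$$

Note that $t|\chi'(t)|+t^2|\chi''(t)|\le C$.

**Proposition 2 (Component insensitivity).** For every assignment of labels and every ramp, we can write $\Psi-\Psi^{(i)}=\theta_i+R_i$, where $\theta=0$ if $\Psi=0$, and

$$|\theta|\le C\sigma,\qquad\sum_i|R_i|\le C\Lambda^2 .$$

Moreover, every $u\in\mathbb R^n$ with $|u|\le1+1/\Lambda$ and $|u|_\infty\le\Lambda^{-2}$ satisfies

$$|u^\top\theta|\le(1+o(1))\,\sigma\sqrt{(K-1)/2}.\tag{2}$$

*Proof.* Let $\eta_S\in\{0,1\}^n$ be the indicator vector of $S$, and let $\omega_S=K\eta_S-\mathbf 1$. Then $\langle\omega\rangle=0$, and for any real function $a$ on $\mathcal S$,

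$$\langle\omega\omega^\top\rangle=\frac{(K-1)n}{n-1}\Big(I-\frac{\mathbf 1\mathbf 1^\top}n\Big),\qquad\text{hence}\qquad|\langle a\,\omega\rangle|^2\le C\langle a^2\rangle.\tag{3}$$

To bound exponential moments, draw an independent $\operatorname{Bin}(n,1/K)$ variable. Add or delete uniformly chosen indices until a uniform $S$ has that size. The resulting vector $\tilde\omega$ has independent bounded entries with mean $0$ and variance $K-1$. By symmetry, and because $O(\sqrt n)$ indices change on average, $\mathbb E[\tilde\omega\mid S]=\kappa_n\omega_S$ for a constant $\kappa_n=1-O(n^{-1/2})$. Jensen's inequality gives $\langle \exp(t^\top\omega)\rangle\le\mathbb E\exp(t^\top\tilde\omega/\kappa_n)$. Hoeffding's lemma and a Taylor expansion now yield, respectively,

$$\log\langle \exp(t^\top\omega)\rangle\le\begin{cases}C|t|^2&\text{for all }t,\\ (1+o(1))(K-1)|t|^2/2&\text{if }|t|_\infty\le C/\Lambda.\end{cases}\tag{4}$$

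We distinguish three ranges of $p$.

If $p<e^{-\Lambda^2}/K$, then $p^{(i)}\le Kp$ gives $\Psi=\Psi^{(i)}=1$. Take $\theta=R=0$.

If $p>1/(3K)$, then $\Psi=0$, and we take $\theta=0$. For $\Psi^{(i)}$ to be positive, restricting to sets that contain $i$ must raise the share of some label by at least $1/(6K)$. The change in the share of a label $\lambda$ is $\langle\omega_{S,i}1\{\lambda_S=\lambda\}\rangle$. By (3), the squares of these changes sum to at most $C$ over all $i$ and $\lambda$. So at most $C$ of the $R_i$ are nonzero, and each has absolute value at most one.

In the remaining range, let $\mu$ be the average of $\omega_S$ over the sets without the most frequent label. That label keeps a majority in every restriction, since $Kp\le1/3$. Hence $p^{(i)}=p(1+\mu_i)$. Take $\theta=-p\chi'(p)\mu$. Then $|R_i|\le C\mu_i^2$, by Taylor's theorem if $|\mu_i|\le1/2$ and by boundedness otherwise.

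As in the level-one inequality for Boolean functions (see O'Donnell, 2014), Jensen's inequality gives

$$t^\top\mu\le\log(1/p)+\log\langle \exp(t^\top\omega)\rangle .$$

The first bound in (4) yields $|\mu|^2\le C\log(1/p)\le C\Lambda^2$. The second, with $t=\pm u\sqrt{2\log(1/p)/(K-1)}$, yields

$$|u^\top\mu|\le(1+o(1))\sqrt{2(K-1)\log(1/p)}.$$

All claims follow because $p|\chi'(p)|\le\sigma/(2\sqrt{\log(1/p)})$. ∎

The third step applies Stein's method to $\bar T=\sqrt K\langle W_S\rangle$. For a Lipschitz function $h:\mathbb R\to[0,1]$, let

$$\zeta_h(t)=\phi(t)^{-1}\int_{-\infty}^t\big(h(a)-\mathbb Eh(N)\big)\phi(a)\,da .$$

This function solves $\zeta_h'(t)-t\zeta_h(t)=h(t)-\mathbb Eh(N)$. It satisfies $|\zeta_h|\le2$, $|\zeta_h'|\le2$ and $\operatorname{Lip}(\zeta_h')\le2\operatorname{Lip}(h)$ (Chen, Goldstein and Shao, 2011, Lemma 2.4).

**Proposition 3 (Component normality).** Under Assumptions 1–3, for every ramp, $\Psi\cdot(e^\top T-\bar T)$ is negligible. Uniformly over $h:\mathbb R\to[0,1]$ with $\operatorname{Lip}(h)\le\Lambda^2$,

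$$\big|\mathbb E\big[\Psi\,(h(\bar T)-\mathbb Eh(N))\big]\big|\le(1+o(1))\,\sigma\sqrt{\tfrac{K-1}2}\;\mathbb E\big[1\{\Psi>0\}\,|\zeta_h(\bar T)|\big]+O(\Lambda^{-2}).$$

*Proof.* Let $\xi_S\in\mathbb R^n$ have entries $s^{-1/2}\psi_S(X_i)$ for $i\in S$ and zero elsewhere. Put $u=\sqrt K\langle\xi_S\rangle$, so that $\bar T=\sum_iu_i$. Each $u_i$ has mean zero given everything except $X_i$. Also $\mathbb E|u_i|^\nu\le Cn^{-\nu/2}$ and $\mathbb EW_S^2\le1$. Therefore

$$\mathbb E|u|^2+\mathbb E\bar T^2\le C,\qquad\mathbb E\sum_i|u_i|^\nu+\mathbb E|u|_\infty^2\le Cn^{-c}.\tag{5}$$

Let $\mathcal N=\{p\le e^{-\tau^2/4}\}$, an event containing $\{\Psi>0\}$. For independent uniform $S,S'$, define

$$D_{S,S'}=s^{-1/2}\sum_{i\in S\cap S'}(\psi_S-\psi_{S'})(X_i),\qquad E_{S,S'}=\frac Ks\sum_{i\in S\cap S'}(\psi_S\psi_{S'})(X_i)-1 .$$

Condition on everything except the observations in $S\cap S'$. This fixes both labels and both score functions, and leaves the summands iid. The quantity $K|S\cap S'|/s-1$ is negligible, and so is $1\{S=S'\}$. Proposition 1a and the von Bahr–Esseen inequality thus make $D_{S,S'}$ and $E_{S,S'}$ negligible on $\{\lambda_S=\lambda_{S'}\}$.

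The event $\mathcal N\cap\{\lambda_S\ne\lambda_{S'}\}$ has probability at most $2e^{-\tau^2/4}$. The variables $D_{S,S'}^2$ and $E_{S,S'}$ are bounded in $L^{\nu/2}$, by the Marcinkiewicz–Zygmund and Minkowski inequalities. Hence $\mathbb E[1_{\mathcal N}(D_{S,S'}^2+|E_{S,S'}|)]=O(\Lambda^{-a})$ for every $a$.

The average of $KD_{S,S'}$ over $S'$ is

$$\rho_S=W_S-\sqrt K\,\eta_S^\top u,$$

and the average of $E_{S,S'}$ over both sets is $|u|^2-1$. By Jensen's inequality,

$$\mathbb E\Big[1_{\mathcal N}\Big(\langle\rho_S^2\rangle+\big||u|^2-1\big|\Big)\Big]=O(\Lambda^{-a})\quad\text{for every }a.\tag{6}$$

Since the folds partition the sample, $K^{-1/2}\sum_kW_{I_k}=\bar T+K^{-1/2}\sum_k\rho_{I_k}$. Each fold is uniform on $\mathcal S$ and independent of the data and labels. In particular, the probability that $\mathcal N$ occurs and the fold labels differ is at most $Ke^{-\tau^2/4}$. The first claim now follows from (6) and Proposition 1b.

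For the second claim, define

$$\bar T^{(i)}=K^{3/2}\big\langle\eta_{S,i}(W_S-\xi_{S,i})\big\rangle,$$

which does not depend on $X_i$. We have $\bar T-\bar T^{(i)}=Ku_i-\sqrt K\langle\omega_{S,i}W_S\rangle$. Substituting $W_S=\sqrt K\eta_S^\top u+\rho_S$ and using (3) gives the exact identity

$$\bar T-\bar T^{(i)}=u_i+r_i,\qquad r=\frac{K-1}{n-1}(\bar T\mathbf 1-u)-\sqrt K\langle\rho_S\,\omega_S\rangle .$$

By (3), (5) and (6), $\mathbb E[1_{\mathcal N}|r|^2]=O(\Lambda^{-a})$ for every $a$.

Write $\zeta=\zeta_h$. Since $\mathbb E[u_i\Psi^{(i)}\zeta(\bar T^{(i)})]=0$,

$$\mathbb E[\Psi\bar T\zeta(\bar T)]=\mathbb E\Big[\Psi\sum_iu_i\big(\zeta(\bar T)-\zeta(\bar T^{(i)})\big)\Big]+\mathbb E\Big[\sum_iu_i(\theta_i+R_i)\zeta(\bar T^{(i)})\Big].$$

The bounds on $\zeta$ give $|\zeta(t)-\zeta(t-b)-b\zeta'(t)|\le C\Lambda^2|b|^{\nu-1}$. So the first term on the right differs from $\mathbb E[\Psi\zeta'(\bar T)]$ by at most

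$$C\,\mathbb E\Big[1_{\mathcal N}\Big(\big||u|^2-1\big|+|u||r|+\Lambda^2\sum_i|u_i|^\nu\Big)\Big]=O(\Lambda^{-2}).$$

By Proposition 2, the second term differs from $\mathbb E[u^\top\theta\,\zeta(\bar T)]$ by at most

$$C\,\mathbb E\big[|u|_\infty\big(1_{\mathcal N}|u+r|+\Lambda^2\big)\big]=O(\Lambda^{-2}).$$

Finally, by (5) and (6), the part of $\mathcal N$ on which $u$ violates the conditions for (2) has probability $O(\Lambda^{-a})$ for every $a$. There we use $|u^\top\theta|\le C|u|$ and the Cauchy–Schwarz inequality. Elsewhere we use (2), recalling that $\theta=0$ when $\Psi=0$. ∎

We can now state the main result. It also covers what a researcher may report when the check fails. Call a statistic of fixed dimension *sequential* if it has the form

$$Y=n^{-1/2}\sum_{i=1}^n\varphi_i(X_i)+o_{\mathbb P}(1),$$

where $\varphi_i$ is determined by $X_1,\dots,X_{i-1}$ and the seeds, $P\varphi_i=0$, $\|\varphi_i\|_\nu$ is uniformly bounded, and the matrices $\Omega_i=P[\varphi_i\varphi_i^\top]$ are nonrandom with average $I$. Under the usual moment conditions, centered and studentized baseline OLS coefficients have this form, as do the statistics of sample splitting and sequential validation. Put

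$$d_L=\sqrt{\frac{K-1}{4\pi\log L}} .$$

**Proposition 4 (Distribution of ML-augmented linear regression given agreement).** Under Assumptions 1–3:

1. Uniformly over $n\ge L^2$, distributions, learners, matrices $A$ and unit vectors $e$,
$$\sup_t\big|\mathbb P(\mathcal A,\ e^\top T\le t)-\mathbb P(\mathcal A)\Phi(t)\big|\le(1+o(1))\,d_L .$$
In particular, if $L\to\infty$ and $\liminf\mathbb P(\mathcal A)>0$, then conditionally on $\mathcal A$ the vector $T$ is asymptotically standard normal.

2. If $L\to\infty$ and $Y$ is sequential, then for every bounded continuous $h$,
$$\mathbb E[1_{\mathcal A^c}h(Y)]-\mathbb P(\mathcal A^c)\,\mathbb Eh(Z)\to0,$$
where $Z$ is a standard normal vector.

3. Let $f=a^\top x+c_fg$ be nonrandom, with $c_f>0$, $P[xg]=0$, $\|g\|_2=1$ and $\|g\|_4\le C_0$. With $\Delta^2=\mathbb E\|\hat f_{I_1}-f\|_2^2/c_f^2$,
$$\mathbb P(\mathcal A^c)\le C\big(L^3\Delta+n^{-1/2}\big).$$

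*Proof.* Let $F$ be the distribution function of $U+U'/\Lambda$, where $U'$ is independent and has a fixed smooth density supported in $[0,1]$. This is a ramp with $\sigma\le(1+o(1))/\Lambda$. It vanishes on $[0,\tau]$ and is within $C\Lambda^{-2}$ of the distribution function of $U$.

We first replace $1_{\mathcal A}$ by $\Psi$. Let $\mathcal G$ be generated by everything except $S_1,\dots,S_L$ and $U$. Let $p_1$ be the share of $\mathcal S$ with a label different from $\lambda_{I_1}$. Given $\mathcal G$, the count $L\hat p$ is $\operatorname{Bin}(L,p_1)$.

Put $p_*=\exp(-(\Lambda-\tau+1)^2)$. The function $\chi$ is bounded, is constant on $[0,p_*]$, and satisfies $t|\chi'(t)|\le C$. Thus $|\chi(\hat p)-\chi(p_1)|\le C|\hat p-p_1|/\max(p_1,p_*)$, whose mean is at most $C(Lp_*)^{-1/2}\le Ce^{-\Lambda/2}$. Furthermore, $\chi(p_1)\ne\chi(p)$ requires both that $p\le e^{-\tau^2}$ and that $I_1$ lacks the most frequent label. This has probability at most $e^{-\tau^2}$. Hence

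$$\mathbb E\big|\mathbb P(\mathcal A\mid\mathcal G)-\Psi\big|=O(\Lambda^{-2}).\tag{7}$$

For the first statement, let $h:\mathbb R\to[0,1]$ be nonincreasing with $\operatorname{Lip}(h)\le\Lambda^2$. Then $\zeta_h\ge0$, and Gaussian integration by parts gives

$$\mathbb E\zeta_h(N)=-\mathbb E[Nh(N)]\le\phi(0).$$

Take a second ramp that rises from $0$ to $1$ on $[\tau/2,\tau]$ with slope $O(1/\tau)$. Its weight $\tilde\Psi$ satisfies $\tilde\Psi\ge1\{\Psi>0\}$. Applying Proposition 3 to this ramp and the test function $\zeta_h/2$ yields

$$\mathbb E[1\{\Psi>0\}\zeta_h(\bar T)]\le\mathbb E[\tilde\Psi\zeta_h(\bar T)]\le\phi(0)+o(1).$$

A second application, now to $F$ and $h$, combines with (7) to give

$$\big|\mathbb E\big[1_{\mathcal A}\big(h(e^\top T)-\mathbb Eh(N)\big)\big]\big|\le(1+o(1))\frac{\phi(0)}\Lambda\sqrt{\frac{K-1}2}=(1+o(1))\,d_L .$$

The indicator of $(-\infty,t]$ lies between two such functions $h$ whose Gaussian means are within $\Lambda^{-2}$ of $\Phi(t)$. This proves the bound. Joint normality follows by the Cramér–Wold device.

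For the second statement, drop the $o_{\mathbb P}(1)$ term, fix a vector $t$, and allow constants to depend on $t$ and the moment bound for $\varphi_i$. Put

$$M_i=\exp\Big(\frac{\mathrm i}{\sqrt n}\sum_{j\le i}t^\top\varphi_j(X_j)+\frac1{2n}\sum_{j\le i}t^\top\Omega_jt\Big),\qquad J_i=M_i-M_{i-1}.$$

Then $|J_i|\le C(n^{-1/2}|\varphi_i(X_i)|+n^{-1})$. By Taylor's theorem, the mean of $J_i$ given everything except $X_i$ is $O(n^{-\nu/2})$. Since $\Psi^{(i)}$ does not depend on $X_i$, Proposition 2 gives

$$|\mathbb E[\Psi(M_n-1)]|\le Cn^{1-\nu/2}+C\sigma\,\mathbb E|J|+C\Lambda^2\,\mathbb E|J|_\infty\to0 .$$

The same argument with the weight $1$ in place of $\Psi$ gives $\mathbb EM_n\to1$. Subtracting and using (7),

$$\mathbb E[1_{\mathcal A^c}\exp(\mathrm it^\top Y)]-\mathbb P(\mathcal A^c)\exp(-|t|^2/2)\to0.$$

The claim follows from Lévy's continuity theorem, applied along subsequences on which $\mathbb P(\mathcal A^c)$ converges.

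For the third statement, label $f$ by the same rule. By Chebyshev's inequality, its reference residual scale $\hat c_f$ is at least $c_f/2$ outside an event of probability $Cn^{-1/2}$. We work off that event. The difference $|\hat c_S-\hat c_f|$ is at most the root mean square of $\hat f_S-f$ in the reference sample. For any numbers $b,b'$,

$$\mathbb P(\lfloor b+V_j\rfloor\ne\lfloor b'+V_j\rfloor)=\min(1,|b-b'|).$$

For uniform $S$, the rounded scales of $\hat f_S$ and $f$ therefore differ with probability at most $C\Delta$. The probability that they agree but another coordinate of the label differs is at most $CL^2\Delta$. A union bound over $I_1,S_1,\dots,S_L$ gives $\hat p=0$ outside an event of the stated probability. ∎

The error in the first statement decays slowly, but it cannot be improved by a better check of the same kind. Consider the model in which $x=(1,z^*)$ and $z=(z_1,z_2)$, the variables $z^*,z_1,z_2$ are independent uniform signs, and

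$$y=bz_1/\sqrt n+\varepsilon\tag{8}$$

with independent standard normal $\varepsilon$. Let $T$ be the $t$-statistic for $\gamma$.

By an *$L$-split check* we mean a possibly randomized rule, for each $n$, that sees the data, the reference sample, the folds, $L$ further members of $\mathcal S$ chosen independently of the data, and the corresponding $K+L$ fitted functions. We require only that, for every fixed $b$, it passes with probability tending to one when the learner always returns $z_1$. The agreement check qualifies, by the third part of Proposition 4.

**Proposition 5 (Optimality of the rate and constant).** There is a learner, satisfying Assumptions 2 and 3 in model (8) uniformly over $|b|\le\sqrt n$, such that for any family of $L$-split checks with passing events $\mathcal B$, the distortion

$$D=\sup_{|b|\le\sqrt n}\ \sup_t\big|\mathbb P_b(\mathcal B,\ T\le t)-\mathbb P_b(\mathcal B)\Phi(t)\big|$$

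satisfies $\liminf_{L\to\infty}\liminf_{n\to\infty}D/d_L\ge1$.

*Proof.* The statistic $G=n^{-1/2}\sum_iz_{1i}y_i$ is normal with mean $b$ and variance $1$, and it is sufficient for $b$. Let $G_S$ be $\sqrt n$ times the average of $z_1y$ outside $S$. Then $G_S$ is normal with mean $b$ and variance at most $2$, and $G_S-G$ is centered normal with variance $1/(K-1)$. Writing $\bar y_{-S}$ for the mean outcome outside $S$, define

$$\hat f_S(z)=\begin{cases}z_1&\text{if }G_S>0,\\ \bar y_{-S}+z_2/n&\text{otherwise.}\end{cases}$$

Since $g_S$ is $z_1$ or $z_2$, Assumption 3 holds.

Let $\mathcal E$ be the event that all $K$ folds return $z_1$. On $\mathcal E$, the usual OLS expansion gives $T=G-b+o_{\mathbb P}(1)$ for fixed $b$.

If instead no fold returns $z_1$, then $\bar\delta=0$. With $\bar y_k$ the mean in fold $k$, we have $\bar y_{-I_k}=\bar y-(\bar y_k-\bar y)/(K-1)$. The inner product of the learned regressor with the residuals from regressing $y$ on $x$ is therefore

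$$-\frac{\mathcal Q}{K-1}+o_{\mathbb P}(1),\qquad\mathcal Q=s\sum_k(\bar y_k-\bar y)^2\xrightarrow{d}\chi^2_{K-1}.\tag{9}$$

So the probability that no fold returns $z_1$ and $T>0$ tends to zero.

Put $M=\sqrt{2\log L/(K-1)}$, so that $d_L=\phi(0)/M$, and put $b_1=M+\sqrt M$. Suppose the claim fails. Then for some $\epsilon>0$ there is a sequence $L\to\infty$, and for each such $L$ there are arbitrarily large $n$, with $D\le(1-\epsilon)d_L$. We work along this sequence, taking $n$ large enough for each $L$. In particular, $D\to0$.

By sufficiency, $\Pi(g)=\mathbb P(\mathcal B\cap\mathcal E\mid G=g)$ does not depend on $b$. We show that $\Pi$ is close to one near $b_1$ and close to zero on bounded positive intervals.

At $b=b_1$, all $K+L$ fits equal $z_1$ outside an event of probability at most

$$\Phi(-\sqrt M)+(K+L)\Phi(-\sqrt{2\log L})\to0 .$$

When they do, the check has the same input as under the constant learner. Thus $\mathbb P_{b_1}(\mathcal B\cap\mathcal E)\to1$. Since $\Phi(-|t|)\le2\phi(t)$ and $\int\Phi(-|t|)\,dt=2\phi(0)$,

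$$\int\Pi(g)\,\Phi(-|g-b_1|)\,dg\to2\phi(0).\tag{10}$$

Now fix $w>0$ and take $b=-w$. By (9),

$$\tfrac12\mathbb P_b(\mathcal B)-D\le\mathbb P_b(\mathcal B,\ T>0)\le K\Phi(-w/\sqrt2)+o(1).$$

The expansion on $\mathcal E$ then gives

$$\int_0^\infty\Pi(g)\phi(g+w)\,dg\le\mathbb P_b(\mathcal B,\ T>w)+o(1)\le2K\Phi(-w/\sqrt2)\Phi(-w)+o(1).$$

For fixed $a>0$, divide by $\phi(w+2a)$, take the upper limit along our sequence, and then let $w\to\infty$. Because $\Phi(-w/\sqrt2)\Phi(-w)/\phi(w+2a)\to0$, we obtain $\int_0^{2a}\Pi(g)\,dg\to0$. Consequently,

$$\limsup\int\Pi(g)\,\Phi(-|g-a|)\,dg\le2\int_a^\infty\Phi(-t)\,dt.\tag{11}$$

Finally, the definition of $D$ at $t=0$ and the expansion on $\mathcal E$ imply, for $b\ge0$,

$$\int\Pi(g)\operatorname{sign}(g-b)\,\phi(g-b)\,dg\le2D+K\Phi(-b/\sqrt2)+r_n(b).$$

Here $r_n(b)$ is bounded, does not depend on the check, and tends to zero for each $b$. By dominated convergence, we may take $n$ so large that its integral over $[0,b_1]$ tends to zero.

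The left side is the derivative in $b$ of $\int\Pi(g)\Phi(-|g-b|)\,dg$. Integrating over $b\in[a,b_1]$ and using (10) and (11),

$$\liminf\,2Db_1\ge2\phi(0)-(K+2)\int_a^\infty\Phi(-t/\sqrt2)\,dt .$$

Letting $a\to\infty$ gives $\liminf DM\ge\phi(0)$, a contradiction. ∎

Proposition 5 concerns the accuracy of the normal approximation on the passing event. It does not address conservative tests, adaptively chosen splits, or other training sizes.

**Remark 1 (Asymptotic inference for every learner).** Maintain Assumptions 1–3 and let $L\to\infty$. Suppose a pre-analysis plan specifies the ML-augmented regression when $\mathcal A$ occurs, and a procedure based on a sequential statistic otherwise. Adding the first two parts of Proposition 4 gives the following conclusions.

1. Suppose $y=\alpha^\top z^0+\varepsilon$, with $P[x\varepsilon]=0$ and $P[\hat f_S\varepsilon]=0$ for all fits. The plan's Wald test of $(\beta,\gamma)=0$ has asymptotically exact size. Indeed, $\bar\delta=(\alpha,0,0)$ whenever $c_{I_1}>0$, and $\mathbb P(\mathcal A,\ c_{I_1}=0)\to0$.
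2. Suppose $z^*$ is orthogonal to $z^0$ and to all fits, as with a centered randomized treatment and baseline features. The plan's confidence sets for $\beta=P[z^*z^{*\top}]^{-1}P[z^*y]$ have asymptotically exact coverage. Indeed, the normal equations are block diagonal, so this $\beta$ is the corresponding block of $\bar\delta$.

If the check fails, baseline OLS can be used with its own critical values, without an additional degree of freedom. For learners that rarely agree with themselves, the plan mostly uses this fallback; we make no normality claim for $T$ on $\mathcal A^c$.

**Remark 2 (Recovering the convergent case).** Suppose that the assumptions of LMS also hold, so that $y=(x,f(z))^\top\delta_n+\varepsilon$. Then $\Delta\to0$, and $\mathbb P(\mathcal A)\to1$ for any $L\to\infty$ with $L^3\Delta\to0$. The plan in Remark 1 thus coincides with their regression with probability tending to one. If $\sqrt n\gamma_n$ is bounded and $P[\hat f_S\varepsilon]=0$, then

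$$\sqrt n(\bar\delta-\delta_n)=\sqrt n\gamma_n\Big(\sum_kP[v_{I_k}v_{I_k}^\top]\Big)^{-1}\sum_kP[v_{I_k}(f-\hat f_{I_k})]\xrightarrow{\mathbb P}0 .$$

Under Assumption 3, Proposition 4 therefore contains both normality statements of their Proposition 3 in studentized form. The check also passes when $f$ changes with $n$ or approaches the span of $x$, provided that $L^3\Delta\to0$ in the third part of Proposition 4. This condition involves only fits trained on $(1-1/K)n$ observations.

**Remark 3 (Generalized inverses).** Substituting a generalized inverse does not by itself restore normal $t$-statistics. In model (8) with $b=0$, let the learner always return $\bar y_{-S}+z_2/n$, with the mean truncated to $[-1,1]$. It converges to $f=0$, is orthogonal to $\varepsilon$, and satisfies Assumptions 1–4 of LMS. The sample design has full rank with probability tending to one, so every generalized inverse is the ordinary inverse.

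After partialling out $x$, the learned regressor has sum of squares $\mathcal Q/(K-1)^2+o_{\mathbb P}(1)$. Weighting by the squared residuals changes this by $o_{\mathbb P}(1)$. By (9), the $t$-statistic for $\gamma$ converges in distribution to $-\sqrt{\chi^2_{K-1}}$. This is the familiar negative correlation between a fold mean and its leave-out prediction.
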